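# A Short Proof, with a Correction, of Monahan's Extensions of von Neumann's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monahan's power series extensions of the von Neumann and Forsythe methods are analyzed by one identity, which gives halting and the output distribution at $w=-1$ and the expected cost at $w=1$. His formulas for the Forsythe extension are proved whenever a trial ends almost surely and is accepted with positive probability. Those for the von Neumann extension are false as printed. They are proved here for any source distribution, with ties broken at random, when the coefficient $a_n$ is the probability that a trial reaches its $n$th stage. The attainable sequences are exactly those with $1=a_1\ge2a_2\ge3a_3\ge\cdots\ge0$.

## 1. Introduction

Von Neumann [9] produced exponential deviates by accepting or rejecting a candidate according to the parity of a run of comparisons. Forsythe [5] and Ahrens and Dieter [1] developed the idea for densities proportional to $e^{-G(x)}$, and Monahan [8] replaced the exponential by other power series. Devroye [3, Chapter IV] gives a textbook account.

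The usual analysis, found in [8] and, for the exponential series, in Brent [2] and Karney [6], takes differences of tail probabilities to obtain the law of the run length. It then sums over one parity and normalizes by the rejection principle. The cost is a separate calculation, which in [8] rearranges a weighted series and tacitly uses Wald's identity.

In the proof below, the successive tests of a trial are given the weights $1,w,w^2,\dots$. At $w=-1$ their sum indicates acceptance, and at $w=1$ it counts the tests. One expectation therefore yields halting, the distribution and the cost, for both of Monahan's algorithms. The earlier proofs are already short, and the saving lies in the steps removed: the point probabilities of the run length are never computed, no series is rearranged, and neither the rejection principle nor Wald's identity is assumed.

The ingredients are classical. Series (1) is a generating function of tail probabilities, as in Feller [4, XI.1], and (2) is the reasoning behind Wald's identity. The closest earlier argument is that of Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts [7, Proposition 3.4], who take expectations of random alternating partial sums to simulate a single coin by a different algorithm. Random tie-breaking and the independence of ranks from order statistics both appear in Monahan's discussion of the exponential case.

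Section 2 gives the identity and applies it to the von Neumann extension. The statement in [8, Section 2] overlooks a factor $1/n$ and cannot be proved as it stands, so a corrected statement is proved and a counterexample to the printed one is supplied. Section 3 proves the Forsythe extension, whose formulas need no change. Section 4 treats two of Monahan's examples.

## 2. The Extended von Neumann Algorithm

Let $Y_1,Y_2,\dots$ be independent with a common distribution function (df) $F$, which may have atoms. Break ties by attaching independent uniform labels to the $Y$'s, and write $\prec$ for the resulting order. For continuous $F$ the labels are unnecessary.

For $n\ge2$, let $Z_n\in\{0,1\}$ be determined by the relative order of $Y_1,\dots,Y_n$ and by auxiliary random numbers independent of the labelled $Y$'s. This allows independent Bernoulli variables as well as von Neumann's rule, in which $Z_n=1$ exactly when $Y_n\prec Y_{n-1}$.

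**Algorithm V.**

1. Begin a trial with fresh random numbers. Draw $Y_1$ and set $n\leftarrow1$.
2. Draw $Y_{n+1}$ and $Z_{n+1}$.
3. (Test.) If $Y_{n+1}\prec Y_1$ and $Z_{n+1}=1$, increase $n$ by one and return to 2.
4. If $n$ is odd, output $X=Y_1$. Otherwise return to 1.

Let $E_n$ be the event that the counter reaches $n$ in a given trial, and put
$$a_n=\Pr(E_n),\qquad h(w)=\sum_{n\ge1}a_nw^n.$$
On $E_n$ the first of $n$ deviates is the largest, so $a_n\le1/n$. Hence a trial ends almost surely, and it is accepted with probability $p_A\ge1-a_2\ge\frac12$.

**The identity.** The following calculation applies to any algorithm that repeats iid trials until one is accepted, where a trial proposes a candidate $C$, makes an almost surely finite number $T\ge1$ of tests, and is accepted exactly when $T$ is odd. It requires only that $p_A=\Pr(T\text{ odd})>0$.

Fix $x\le\infty$ and $w=\pm1$. Give a trial the score
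$$1+w+\cdots+w^{T-1}$$
if $C\le x$, and $0$ otherwise. The partial sums increase when $w=1$ and stay in $\{0,1\}$ when $w=-1$. Expectations may therefore be taken term by term, and the mean score is
$$H(x,w)=\sum_{k\ge0}\Pr(C\le x,\ T>k)\,w^k.\tag{1}$$
Scores are nonnegative, and whether trial $j$ is run depends only on the earlier trials. So the total score $S$ of all trials run satisfies
$$ES=\sum_{j\ge1}\Pr(\text{trial }j\text{ is run})\,H(x,w)=m\,H(x,w),\tag{2}$$
where $m$ is the expected number of trials.

At $w=-1$ a trial scores $1$ if it is accepted with $C\le x$, and $0$ otherwise. Thus $H(\infty,-1)=p_A$, and $S$ is the indicator that the algorithm outputs a value at most $x$. For $x=\infty$, (2) reads $mp_A=\Pr(\text{halting})\le1$. Hence $m$ is finite, so the algorithm halts almost surely, and $m=1/p_A$. At $w=1$ and $x=\infty$, $S$ is the total number of tests. These two cases of (2) are therefore
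$$\Pr(X\le x)=\frac{H(x,-1)}{p_A},\qquad E(\text{number of tests})=\frac{H(\infty,1)}{p_A}.\tag{3}$$

**Application to Algorithm V.** Here $C=Y_1$ and $\{T\ge n\}=E_n$. Since $Y_1$ is the largest of the first $n$ deviates on $E_n$,
$$\Pr(Y_1\le x,\ E_n)=\Pr(Y_1,\dots,Y_n\le x,\ E_n)=F(x)^na_n.\tag{4}$$
For the last equality, note that conditioning on $Y_1,\dots,Y_n\le x$ leaves these labelled deviates iid. Their order remains uniformly random, so the probability of $E_n$ is unchanged. (If $F(x)=0$, both sides vanish.)

By (4), $H(x,w)=h(wF(x))/w$. The number $N_F$ of $Y$'s drawn is the number of trials plus the number of tests. Substitution in (3) completes the proof of the following.

**Theorem 1.** *For any $F$, with ties broken at random, the $Z$'s as above and $a_n=\Pr(E_n)$, Algorithm V halts almost surely, and*
$$p_A=-h(-1),\qquad \Pr(X\le x)=\frac{h(-F(x))}{h(-1)},\qquad EN_F=\frac{1+h(1)}{-h(-1)}.\tag{5}$$
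*The last formula includes the case $h(1)=\infty$.*

**The correction.** In [8], (5) is asserted for any constants $1=a_1\ge a_2\ge\cdots\ge0$, with independent $Z$'s satisfying $\Pr(Z_n=1)=a_n/a_{n-1}$. Take $F$ uniform on $[0,1]$ and the constants $1,\frac34,0,0,\dots$. The asserted df is then $4x-3x^2$, which equals $\frac43$ at $x=\frac23$. No algorithm can produce it, and replacing the zeros by sufficiently small positive constants does not help.

The overlooked factor is the probability $1/n$ that $Y_1$ is the largest. For independent $Z$'s with $\Pr(Z_n=1)=p_n$, one has $\Pr(E_n)=p_2\cdots p_n/n$. Prescribed coefficients satisfying
$$1=a_1\ge2a_2\ge3a_3\ge\cdots\ge0\tag{6}$$
are therefore obtained by taking
$$p_n=\frac{n\,a_n}{(n-1)\,a_{n-1}}\qquad(0/0=0).\tag{7}$$

No other construction of the events $E_n$ widens this range. Suppose that $F$ is continuous and that events $E_1\supset E_2\supset\cdots$ satisfy $\Pr(Y_1\le x,E_n)=a_nF(x)^n$ for all $x$, the identity from which [8] also starts. Then
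$$\Pr(Y_1>x,\ E_n)=a_n\bigl(1-F(x)^n\bigr)$$
is nonincreasing in $n$. Dividing by $1-F(x)$ and letting $F(x)\uparrow1$ shows that $na_n$ is nonincreasing. In Algorithm V the $a_n$ do not depend on $F$, so (6) describes exactly the coefficients attainable there.

**Special cases and variants.** Von Neumann's rule has $a_n=1/n!$. For every $F$ it gives the df $(1-e^{-F})/(1-e^{-1})$, with $EN_F=e^2/(e-1)$.

To accept even $n$ instead of odd, count the drawing of $Y_1$ as an additional test. Then $H(x,w)=F(x)+h(wF(x))$ and $p_A=1+h(-1)$. If this is positive, (3) gives the df $(F+h(-F))/p_A$ and $EN_F=(1+h(1))/p_A$.

If all comparisons are reversed, (4) becomes $\Pr(Y_1>x,E_n)=a_n(1-F(x))^n$. The output then has df $1-h(F-1)/h(-1)$, with $p_A$ and $EN_F$ as in (5).

## 3. The Extended Forsythe Algorithm

Let $P$ and $F$ be arbitrary df's and $G$ a real Borel function. In this section take constants $1=a_0\ge a_1\ge\cdots\ge0$ and put $h(w)=\sum_{n\ge0}a_nw^n$. The $Y$'s have df $F$, and $Z_n$ is Bernoulli with $\Pr(Z_n=1)=a_n/a_{n-1}$, where $0/0=0$. All draws are independent, and no tie-breaking is used.

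**Algorithm F.**

1. Begin a trial. Draw $C$ from $P$ and set $n\leftarrow0$.
2. Draw $Y_{n+1}$ and $Z_{n+1}$.
3. (Test.) If $Y_{n+1}\le G(C)$ and $Z_{n+1}=1$, increase $n$ by one and return to 2.
4. If $n$ is even, output $X=C$. Otherwise return to 1.

A trial that stops at $n$ has made $T=n+1$ tests, so it is again accepted exactly when $T$ is odd. Given $C=y$, the first $k$ tests all succeed with probability
$$\Pr(T>k\mid C=y)=a_kF(G(y))^k.$$
Thus $T$ is almost surely finite exactly when this tends to zero for $P$-almost every $y$. In that case (1) becomes
$$H(x,w)=\int_{(-\infty,x]}h\bigl(wF(G(y))\bigr)\,dP(y).$$
The sum passes under the integral because its partial sums increase for $w=1$ and lie in $[0,1]$ for $w=-1$. Each trial draws once from $P$, and each test draws once from $F$. Writing $N_P$ and $N_F$ for the total numbers of these draws, we obtain the following from (3) and $m=1/p_A$.

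**Theorem 2.** *Suppose that $a_kF(G(y))^k\to0$ for $P$-almost every $y$, as holds whenever $a_k\to0$. Then a trial of Algorithm F is accepted with probability*
$$p_A=\int h\bigl(-F(G(y))\bigr)\,dP(y).$$
*If $p_A>0$, the algorithm halts almost surely, and*
$$\Pr(X\le x)=\frac1{p_A}\int_{(-\infty,x]}h\bigl(-F(G(y))\bigr)\,dP(y),$$
$$EN_P=\frac1{p_A},\qquad EN_F=\frac1{p_A}\int h\bigl(F(G(y))\bigr)\,dP(y)\le\infty.$$

Both hypotheses are necessary for almost sure halting. Without the first, a trial runs forever with positive probability. Without the second, almost surely no trial is accepted.

Theorem 2 also determines what the printed version of Algorithm V produces. With printed constants $b_1,b_2,\dots$, that version is Algorithm F with $P=F$, $G(y)=y$ and $a_k=b_{k+1}$. Whenever it halts almost surely, its output df is therefore proportional to
$$\int_{(-\infty,x]}\ \sum_{k\ge0}b_{k+1}\bigl(-F(y)\bigr)^k\,dF(y).$$
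For the counterexample of Section 2, the df is $(8x-3x^2)/5$.

## 4. Examples

Both examples come from [8]. For the df $1-\cos(\pi x/2)$ on $[0,1]$, use Algorithm V with $F(x)=x^2$ and
$$a_n=\frac{2(\pi/2)^{2n-2}}{(2n)!},\qquad\text{so that}\qquad -h(-x^2)=\frac8{\pi^2}\Bigl(1-\cos\frac{\pi x}2\Bigr).$$
Formula (7) gives
$$p_n=\frac{\pi^2}{8(n-1)(2n-1)}<1\qquad(n\ge2),$$
so (6) holds. With these probabilities in place of $a_n/a_{n-1}$, Theorem 1 yields the desired df and confirms Monahan's values
$$p_A=\frac8{\pi^2},\qquad EN_F=\frac{\pi^2}8+\cosh\frac\pi2-1\approx2.74.$$

For the Cauchy distribution, use Algorithm F with $P$ uniform on $[-1,1]$, $F$ uniform on $[0,1]$, $a_n=(n+1)2^{-n}$ and $G(y)=2(\sqrt{1+y^2}-1)$. Then $h(w)=(1-w/2)^{-2}$, and $h(-F(G(y)))=1/(1+y^2)$ on $[-1,1]$. By Theorem 2, $p_A=\pi/4$ and $X$ has the Cauchy law conditioned on $[-1,1]$. Replacing $X$ by $1/X$ on the toss of an independent fair coin gives a standard Cauchy deviate.
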